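# A short proof of the stability of $\ell^q$ analysis under perturbed measurement matrices and dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldroubi, Chen and Powell proved that $\ell^q$ analysis, $0<q\le 1$, recovers real signals stably from noisy data when the measurement matrix and the dictionary are known only approximately. They assume that the decoder's matrix has full row rank, that the dictionary error is small, and that either a null space property holds for a frame or a restricted isometry property holds for a Parseval frame. We give short, self-contained proofs of both theorems. One lemma handles all the perturbations, and a variance computation replaces the decomposition into sorted blocks. Our hypotheses are slightly weaker than the original ones. Our explicit bounds are no larger, once two misprinted constants are corrected; examples show that the printed values are false.

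*Keywords:* compressed sensing, redundant dictionary, stability, empirical method

## 1. Introduction

In compressed sensing, a signal $z_0\in\mathbb R^d$ is to be reconstructed from $m\ll d$ noisy linear measurements. For nearly sparse signals, $\ell^1$ minimization does this whenever the measurement matrix has a suitable restricted isometry property [5]. Herman and Strohmer [7] extended this guarantee to a decoder that uses an inexact measurement matrix.

Often the nearly sparse vector is not $z_0$ but $D^*z_0$, where $D$ is a $d\times n$ dictionary. Candès, Eldar, Needell and Randall [4] proved stable recovery by minimizing $\|D^*z\|_1$ for Parseval frames, under a restricted isometry property adapted to $D$. Aldroubi, Chen and Powell [1] then allowed $0<q\le1$ and errors in both matrices. In their setting the data satisfy $\|y-Bz_0\|_2\le\epsilon$, the decoder has only approximations $A$ of $B$ and $\widetilde D$ of $D$, and it computes

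$$
\widetilde z\in\arg\min\|\widetilde D^*z\|_q^q\quad\text{subject to}\quad\|Az-y\|_2\le\epsilon. \tag{1.1}
$$

They bound $\|\widetilde z-z_0\|_2$ under a null space property [1, Theorem 3.1] and under a restricted isometry property [1, Theorem 3.4]. Each proof has six steps. The second also imports three lemmas from [4] and tunes auxiliary parameters.

Later work improved the unperturbed theory. Foucart [6] treated dictionaries through a robust null space property. Li and Lin [9] refined the block estimates for $q=1$ and for small $q$. For $q=1$, Baker [2] gave a short proof under $\delta_{2s}<2/3$, and Zhang and Li [12] obtained sharp conditions. These last two proofs rest on a lemma that decomposes a vector into a convex combination of sparse vectors, see [3].

### 1.1. Overview and main results

This note proves both theorems of [1], for all $0<q\le 1$, from two lemmas.

Lemma 4.1 compares values of the objective function and collects every perturbation in one inequality with a free parameter $t$. One choice of $t$ gives the null space theorem, and another gives the restricted isometry theorem. The underlying cone inequality is standard [5]. The feasible point used in the lemma, and the projection onto $\ker A$ used afterwards, come from [1]. For the null space theorem, then, the saving lies in how these ingredients are combined.

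Lemma 4.2 changes the method for the restricted isometry theorem. We write the error as the mean of a random combination of $7s$ columns of $D$, apply the lower isometry inequality to this combination, and compute a variance. This needs no sorted blocks, no convex decomposition lemma and no polarization identity.

The sampling idea is Maurey's empirical method [11]. It was used to extend lower bounds from sparse vectors to general vectors, for $q=1$ and the canonical basis, by Oliveira [10, Lemma 5.1] and by Lecué and Mendelson [8, Lemma 2.7]. Separating large entries from small ones at a threshold also occurs in [3]. Our adaptation samples columns of the dictionary and leaves the large coefficients unsampled, which gives the dependence on $q$ needed for [1].

Section 2 fixes the definitions. Section 3 states the theorems and compares them with [1]. Section 4 contains the proofs, which use none of the cited results.

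## 2. Background

Throughout, $0<q\le1$, $s$ is an integer with $1\le s\le n$, and

$$p=\frac1q-\frac12 .$$

The vector $v_T$ agrees with $v$ on the index set $T$ and vanishes elsewhere. We write $\sigma_s(v)_q=\min_{|T|\le s}\|v_{T^c}\|_q$. The matrix $D$ is a *frame* with constants $0<\alpha\le\beta$ if $\alpha\|z\|_2\le\|D^*z\|_2\le\beta\|z\|_2$ for all $z$. It is a *Parseval frame* if $DD^*=I$.

### 2.1. The restricted isometry property

Following [4], $A$ has the *D-RIP* of order $k$ with constant $\delta<1$ if

$$
(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2 \tag{2.1}
$$

whenever $z$ is a linear combination of at most $k$ columns of $D$. The least such $\delta$ is denoted by $\delta_k$.

### 2.2. The null space property

Following [1], $A$ has the *D-NSP$_q$* of order $s$ with constant $c\in[0,1)$ if

$$
\|(D^*a)_T\|_q^q\le c\,\|(D^*a)_{T^c}\|_q^q\qquad\text{for all }a\in\ker A\text{ and }|T|\le s. \tag{2.2}
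$$

## 3. Main theorems

Both theorems use the set-up of [1]:

- $D$ and $\widetilde D$ are real $d\times n$ matrices, and $A$ and $B$ are real $m\times d$ matrices;
- $A$ has full rank $m\le d$, and $\nu_A$ is its smallest positive singular value;
- $z_0\in\mathbb R^d$ and $y\in\mathbb R^m$ satisfy $\|y-Bz_0\|_2\le\epsilon$, and $\widetilde z$ is any solution of (1.1).

We abbreviate the sparsity defect and the two perturbations by

$$
\sigma=\sigma_s(D^*z_0)_q,\qquad \gamma=\|D^*-\widetilde D^*\|_{op},\qquad b=\|A-B\|_{op}\|z_0\|_2 .
$$

**Theorem 3.1.** *Let $D$ be a frame with constants $\alpha,\beta$, and let $A$ have the D-NSP$_q$ of order $s$ with constant $c$. Put $C=\frac1{4\alpha}\big(\frac8{1-c}\big)^{1/q}$. If $Cn^p\gamma<1$, then*

$$
\|\widetilde z-z_0\|_2\le\frac{C}{1-Cn^p\gamma}\left(\frac{2\beta}{\nu_A}n^p\epsilon+2^{1/q}\sigma+2n^p\gamma\|z_0\|_2+\frac{n^p}{\nu_A}(2\beta+\gamma)\,b\right). \tag{3.1}
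$$

**Remark 3.2.** The constant in [1, Theorem 3.1] is $C'=\frac1{5\alpha}\big(\frac{10}{1-c}\big)^{1/q}\ge C$. The hypothesis there is $2^{1/q}C'n^p\gamma\le1$, which implies ours. The bound there has the prefactor $C'/(1-2^{1/q}C'n^p\gamma)$. It has $2^{1/q}$ in place of the coefficient $2$ in our third term, and $\beta(1+2^{1/q})+2^{1/q}\gamma$ in place of $2\beta+\gamma$. So (3.1) implies that bound term by term, after the correction in Remark 3.5(i).

For the second theorem, set

$$\rho=4^{1/q-1}6^{-p},\qquad\text{so that}\qquad \rho^2=\tfrac16\left(\tfrac23\right)^{2/q-2}.$$

**Theorem 3.3.** *Let $D$ be a Parseval frame, and let $A$ have the D-RIP with $\delta=\delta_{7s}<\frac{1-\rho^2}{1+\rho^2}$. Put*

$$
K_1=\frac1{\sqrt{1-\delta}-\rho\sqrt{1+\delta}},\qquad K_2=\rho\sqrt{1+\delta}\,K_1,\qquad l=K_2\Big(\frac ns\Big)^p\gamma .
$$

*If $l<1$, then*

$$
\|\widetilde z-z_0\|_2\le C_5\epsilon+C_6s^{-p}\sigma+C_7\Big(\frac ns\Big)^p\gamma\|z_0\|_2+\Big(\frac ns\Big)^p\frac{C_8+C_9\gamma}{\nu_A}\,b, \tag{3.2}
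$$

*where*

$$(C_5,C_6,C_7,C_8,C_9)=\frac1{1-l}\big(2K_1,\ 2^{1/q}K_2,\ 2K_2,\ 2K_1+K_2,\ K_2\big).$$

**Remark 3.4.** Inequality (3.2) is the conclusion of [1, Theorem 3.4]. The isometry condition there reads $\delta_{7s}<\frac{1-3\rho^2}{1-\rho^2}$. This is more restrictive than ours, since $(1-3\rho^2)(1+\rho^2)<(1-\rho^2)^2$. For $q=1$ the two thresholds are $3/5$ and $5/7$.

The constants of [1], with the correction in Remark 3.5(ii), are

$$
K_1'=\frac1\Lambda,\qquad K_2'=\frac{\rho}{\Lambda}\Big(\sqrt{1+\delta}+\sqrt{2(1-\delta)(1+1/c_2)}\Big),
$$

where $c_2>0$ is chosen so that

$$\Lambda=\sqrt{(1-\delta)\big(1-2\rho^2(1+c_2)\big)}-\rho\sqrt{1+\delta}>0 .$$

By inspection, $K_1\le K_1'$ and $K_2\le K_2'$. Hence the hypothesis $\sqrt2K_2'(n/s)^p\gamma\le1$ of [1] implies $l<1$, and our estimate (4.7) implies the corrected explicit estimate [1, (4.30)] term by term.

**Remark 3.5.** Two constants in [1] are misprinted. In each case the computation in [1] leads to the corrected value, and the printed value is false.

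(i) The noise term of [1, (3.2)] should contain $2\beta/\nu_A$ rather than $2\beta/(5\nu_A)$. For a counterexample take $q=s=1$, $d=n=92$ and $D=\widetilde D=I$, and put
$$a=(90,60,1,\dots,1),\qquad\zeta=(3,-3,-1,\dots,-1)\perp a .$$
Let $A=B$ have orthonormal rows and kernel $\mathbb Ra$, so that $c=3/5$ and $\nu_A=1$. Let $z_0=93e_1$ and $\widetilde z=-57e_2$, so that $z_0-\widetilde z=a+\zeta$. Finally let $y=A(\widetilde z+\zeta/2)$ and $\epsilon=\|\zeta\|_2/2=\sqrt{27}$. Both $z_0$ and $\widetilde z$ are feasible, and every feasible $z$ satisfies
$$3\|z\|_1\ge\langle A\zeta,Az\rangle\ge\langle A\zeta,y\rangle-\epsilon\|\zeta\|_2=171 .$$
Thus $\widetilde z$ solves (1.1). Its error is $\sqrt{11898}$, while the printed bound is $\sqrt{9936}$.

(ii) The numerator in [1, (4.23), (4.31)] should be $1$ rather than $\sqrt{1-\delta}$. Take $D=\widetilde D=I$, $A=B=I/\sqrt2$, $z_0=2\sqrt2\,\epsilon e_1$ and $y=\epsilon e_1$, with $\epsilon>0$. Then $\delta=1/2$ and $\widetilde z=0$, so the error is $2\sqrt2\,\epsilon$. With $c_2=1$, the printed bound tends to $2\epsilon$ as $q\to0$.

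## 4. Proofs of the main theorems

We use the triangle inequality for $\|\cdot\|_q^q$ and two elementary facts. If $u$ has at most $k$ nonzero entries, and $a_1,\dots,a_4\ge0$, then

$$
\|u\|_2\le\|u\|_q\le k^p\|u\|_2,\qquad \sum_{j=1}^4a_j^q\le4^{1-q}\Big(\sum_{j=1}^4a_j\Big)^q. \tag{4.1}
$$

The pseudoinverse $A^\dagger=A^*(AA^*)^{-1}$ satisfies $AA^\dagger=I$ and $\|A^\dagger\|_{op}=1/\nu_A$.

Put $h=\widetilde z-z_0$. Since $Ah=(A\widetilde z-y)+(y-Bz_0)+(B-A)z_0$, we have

$$
\|Ah\|_2\le2\epsilon+b. \tag{4.2}
$$

**Lemma 4.1.** *Suppose $\|D^*\|_{op}\le\beta$. Let $v=D^*h$, let $T$ index $s$ entries of $D^*z_0$ of largest modulus, and put*

$$\Delta=2^{1/q}\sigma+2n^p\gamma\|z_0\|_2+n^p(\beta+\gamma)\,b/\nu_A .$$

*Then, for every $t\ge0$,*

$$
t^q+\|v_{T^c}\|_q^q-\|v_T\|_q^q\le4^{1-q}\big(t+n^p\gamma\|h\|_2+\Delta\big)^q. \tag{4.3}
$$

**Proof.** Let $x=D^*z_0$ and $w=A^\dagger(B-A)z_0$. Then $\|w\|_2\le b/\nu_A$, and $z_0+w$ is feasible because $A(z_0+w)=Bz_0$. Using the triangle inequality on $T$ and on $T^c$, and then the minimality of $\widetilde z$, we get

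$$
\begin{aligned}
\|x\|_q^q-2\sigma^q+\|v_{T^c}\|_q^q-\|v_T\|_q^q
&\le\|x+v\|_q^q=\|D^*\widetilde z\|_q^q\\
&\le\|\widetilde D^*(z_0+w)\|_q^q+\|(D-\widetilde D)^*\widetilde z\|_q^q\\
&\le\|x\|_q^q+\|(\widetilde D-D)^*z_0+\widetilde D^*w\|_q^q+\|(D-\widetilde D)^*\widetilde z\|_q^q .
\end{aligned}
$$

By (4.1), the last two quasinorms are at most

$$a_1=n^p\big(\gamma\|z_0\|_2+(\beta+\gamma)b/\nu_A\big)\qquad\text{and}\qquad a_2=n^p\gamma\big(\|z_0\|_2+\|h\|_2\big).$$

Cancel $\|x\|_q^q$, add $t^q$, and apply (4.1) with $a_3=2^{1/q}\sigma$ and $a_4=t$. $\square$

**Proof of Theorem 3.1.** Take $t=n^p\beta(2\epsilon+b)/\nu_A$ in Lemma 4.1, and call the right side of (4.3) $W$. Note that $t^q\le W$.

The vector $a=h-A^\dagger Ah$ lies in $\ker A$. By (4.1) and (4.2), $u=D^*a$ satisfies $\|u-v\|_q\le t$. So (2.2) and (4.3) give

$$
(1-c)\|u_{T^c}\|_q^q\le\|u_{T^c}\|_q^q-\|u_T\|_q^q\le t^q+\|v_{T^c}\|_q^q-\|v_T\|_q^q\le W .
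$$

Using (2.2) once more,

$$
(\alpha\|h\|_2)^q\le\|v\|_q^q\le\|u\|_q^q+t^q\le(1+c)\|u_{T^c}\|_q^q+W\le\frac{2W}{1-c}.
$$

Taking $q$th roots gives $\|h\|_2\le C\,(t+n^p\gamma\|h\|_2+\Delta)$, which rearranges to (3.1). $\square$

The second theorem needs one more lemma.

**Lemma 4.2.** *Let the columns $d_i$ of $D$ have norm at most $1$, let $M\ge1$ be an integer, and let $A$ have the D-RIP of order $s+M$ with constant $\delta$. Then, for all $v\in\mathbb R^n$ and $|T|\le s$,*

$$
(1-\delta)\|Dv\|_2^2\le\|ADv\|_2^2+(1+\delta)M^{-2p}\|v_{T^c}\|_q^2. \tag{4.4}
$$

**Proof.** If $v_{T^c}=0$, this follows from (2.1). Otherwise scale $v$ so that $\|v_{T^c}\|_q^q=M$. The last term of (4.4) then equals $(1+\delta)M$.

Split $T^c$ into $L=\{i\in T^c:|v_i|>1\}$ and $R=T^c\setminus L$. Then $k=M-|L|$ is a positive integer, and

$$\sum_{i\in R}|v_i|\le\sum_{i\in R}|v_i|^q\le k .$$

We may therefore take independent random vectors $X_1,\dots,X_k$, each equal to $\operatorname{sign}(v_i)\,d_i$ with probability $|v_i|/k$ for $i\in R$, and to $0$ with the remaining probability. The vector

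$$Z=Dv_{T\cup L}+X_1+\dots+X_k$$

has mean $Dv$ and is always a combination of at most $s+|L|+k=s+M$ columns. Jensen's inequality, (2.1) and independence give

$$
(1-\delta)\|Dv\|_2^2\le(1-\delta)\,\mathbb E\|Z\|_2^2\le\mathbb E\|AZ\|_2^2=\|ADv\|_2^2+\sum_{j=1}^k\mathbb E\|AX_j-\mathbb EAX_j\|_2^2 .
$$

Each variance is at most $\max_i\|Ad_i\|_2^2\le1+\delta$, and $k\le M$. $\square$

**Proof of Theorem 3.3.** Let $v$, $T$ and $\Delta$ be as in Lemma 4.1, with $\beta=1$. Since $DD^*=I$, we have $Dv=h$, $\|v\|_2=\|h\|_2$ and $\|d_i\|_2\le1$.

*Step 1: The error estimate.* Lemma 4.2 with $M=6s$, together with (4.2), gives

$$
\sqrt{1-\delta}\,\|h\|_2\le2\epsilon+b+\sqrt{1+\delta}\,(6s)^{-p}\|v_{T^c}\|_q. \tag{4.5}
$$

Lemma 4.1 with $t=\|v_T\|_q\le s^p\|h\|_2$ gives

$$
\|v_{T^c}\|_q\le4^{1/q-1}\big(s^p\|h\|_2+n^p\gamma\|h\|_2+\Delta\big). \tag{4.6}
$$

The hypothesis on $\delta$ says exactly that $\sqrt{1-\delta}>\rho\sqrt{1+\delta}$. Substituting (4.6) into (4.5) and collecting the terms in $\|h\|_2$ yields

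$$
(1-l)\|h\|_2\le K_1(2\epsilon+b)+K_2\left(2^{1/q}s^{-p}\sigma+2\Big(\frac ns\Big)^p\gamma\|z_0\|_2+\Big(\frac ns\Big)^p\frac{(1+\gamma)\,b}{\nu_A}\right). \tag{4.7}
$$

*Step 2: The form (3.2).* It remains to merge $K_1b$ with the last term. The matrix $AD$ consists of $\lceil n/s\rceil\le2n/s$ submatrices with at most $s$ columns each. By (2.1), each has operator norm at most $\sqrt2$. Hence

$$\nu_A\le\|A\|_{op}=\|AD\|_{op}\le2(n/s)^{1/2}\le2(n/s)^p .$$

Thus $K_1b\le2K_1(n/s)^p\,b/\nu_A$, and (4.7) gives (3.2). $\square$
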